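\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Consistent discretization of homogeneous controllers\\ for nonlinear plants: one input versus two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies whether a homogeneous finite-time controller of a known nonlinear plant can be implemented with a constant sampling period without losing its stability property. The plant is locally Lipschitz and weighted homogeneous of negative degree. With one input the answer is always positive: every such controller has a consistent discretization, for all sampling periods. The discretization is a static, possibly discontinuous feedback, and it is input-to-state stable if the input has positive weight. The same holds for nearly fixed-time controllers of triangular single-input plants. With several inputs, exact convergence can still be preserved but Lyapunov stability may be lost: a polynomial two-input plant has a continuous finite-time controller, while no zero-order-hold controller with a constant period stabilizes it asymptotically. Moreover, each polynomial $P$ is encoded in a two-input plant whose homogeneous controllers have consistent discretizations if and only if $P$ has a rational zero. The two-input problem is therefore at least as hard as Hilbert's tenth problem over $\Q$.
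\end{abstract}

\section{Introduction}

A system is homogeneous if a dilation of the state, combined with a change of the time scale, maps solutions to solutions. The stability theory of weighted homogeneous equations goes back to \cite{Zubov}. Homogeneous Lyapunov functions and homogeneous stabilizers were constructed in \cite{Rosier}, \cite{CoronPraly}, \cite{Grune}. For an asymptotically stable homogeneous system, the sign of the degree determines the convergence rate: a negative degree gives finite-time stability \cite{BhatBernstein}, and a positive one gives nearly fixed-time stability.

These rates are easily destroyed by sampling. An explicit discretization of a fixed-time stable system may diverge \cite{Levant}. For a negative degree, the general results on sampling with a fixed period guarantee only practical stability \cite{Grune}, \cite{Bernuau}.

A discretization that keeps the stability property is called consistent \cite{PEB}. Such implementations are known for controllers of low order \cite{AcaryBrogliato}, \cite{Huber}, and dead-beat sampled feedbacks are known for particular nonlinear plants, see, e.g., \cite{KK}. The closest work is that of Polyakov, Efimov and Ping \cite{PEP}. They define the consistent discretization of a controller and give an explicit scheme for one family of controllers of \emph{linear} plants. Their scheme is globally consistent under an additional contraction condition, and it extends to cascades of single-input blocks. To our knowledge, it was not known whether a consistent discretization exists for a general homogeneous controller of a nonlinear homogeneous plant.

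This paper shows that the answer depends on the number of inputs. Consider locally Lipschitz plants of negative degree.
\begin{itemize}
\item With one input, every homogeneous controller has a consistent discretization (Theorem \ref{thm:single}). If the input has positive weight, the sampled loop is Input-to-State Stable (ISS) (Theorem \ref{thm:ISS}). Both theorems hold, more generally, for continuous triangular plants of either sign of the degree.
\item With several inputs, exact convergence in finite time can always be preserved (Theorem \ref{thm:multi}). However, there is a two-input plant for which convergence under sampling is incompatible with Lyapunov stability (Theorem \ref{thm:no}).
\item For polynomial two-input plants, the existence problem contains the problem of solving polynomial equations in rational numbers (Theorem \ref{thm:Q}).
\end{itemize}
The positive results assume an exact model, and the feedbacks may be discontinuous. We do not decide whether the particular formula of \cite{PEP} is always consistent.

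Several ideas are borrowed. The joint scaling of the state and the period, and the $n$-step dead-beat control, come from \cite{PEP}. Lemma \ref{lem:structure} uses the degree argument behind Brockett's condition \cite{Brockett}. Open-loop controls are turned into feedbacks by a minimal-time selection, cf.\ \cite{Hanba}, and by ordered patches, cf.\ \cite{AnconaBressan}. Theorem \ref{thm:multi} is related to the preservation of controllability under sampling \cite{Sontag}, \cite{BourdinTrelat}. The plant of Theorem \ref{thm:no} is built on Jakubczyk's example \cite{Sussmann}, in which a quadratic drift competes with a cubic one, see \cite{BeauchardMarbach}, \cite{Marbach}. Stability of polynomial vector fields has recently been shown to be undecidable \cite{Korda}, \cite{SLL}. Theorem \ref{thm:Q} has a different mechanism. All its plants are stabilizable in continuous time, and the arithmetic comes from the sampling grid.

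\textit{Notation}: $\N=\{0,1,\dots\}$; $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm; $e_i$ is the $i$-th basis vector; $t_+=\max\{t,0\}$; $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions.

\section{Problem Statement}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad x(0)=x^0\in\R^n,\qquad u\in\R^m .
\end{equation}
As in \cite{PEP}, stability is understood globally and uniformly. A closed loop is \emph{Lyapunov stable} if $\|x(t)\|\le\sigma(\|x^0\|)$ for some $\sigma\in\mathcal K_\infty$ and all $t\ge0$. It is \emph{finite-time stable} if, in addition, $x(t)=\zero$ for $t\ge T(x^0)$ with a locally bounded $T$. It is \emph{nearly fixed-time stable} if it is Lyapunov stable and, for each $R>0$, we have $\|x(t)\|<R$ after a time independent of $x^0$.

\begin{definition}[\cite{PEP}]\label{def:cons}
Let a feedback $\bar u$ make \eqref{eq:plant} finite-time (nearly fixed-time) stable. A family $\tilde u_h:\R^n\to\R^m$, $h>0$, is a \emph{consistent discretization} of $\bar u$ if
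\begin{itemize}
\item for every $h>0$, the plant with the control
\begin{equation}\label{eq:zoh}
u(t)=\tilde u_h(x(kh)),\qquad t\in[kh,(k+1)h),\quad k\in\N,
\end{equation}
is finite-time (nearly fixed-time) stable;
\item for all $R_2>R_1>0$ there is $\omega\in\mathcal K$ such that $\|\tilde u_h(x)-\bar u(x)\|\le\omega(h)$ whenever $R_1\le\|x\|\le R_2$.
\end{itemize}
\end{definition}

Our aim is to determine when such a family exists. Put
\[
\dn(s)=\diag\{e^{r_1s},\dots,e^{r_ns}\},\qquad
\dn_u(s)=\diag\{e^{\nu_1s},\dots,e^{\nu_ms}\}.
\]

\begin{assumption}\label{as:hom}
The map $f$ is continuous, $f(\zero,\zero)=\zero$, and for some $\mu\ne0$
\[
f(\dn(s)x,\dn_u(s)u)=e^{\mu s}\dn(s)f(x,u)\quad\text{for all } s,x,u .
\]
All weights $r_i,\nu_j$ are positive, except that $\nu_1=0$ is allowed if $m=1$ and $f$ is affine in $u$.
\end{assumption}
The case $\nu_1=0$ covers sliding-mode controllers that are discontinuous only at the origin.

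\begin{assumption}\label{as:tri}
The plant is triangular: $f_i$ depends only on $u,x_1,\dots,x_{i-1}$.
\end{assumption}
This is the nonlinear counterpart of the nilpotence assumed in \cite{PEP}. It is no restriction for locally Lipschitz plants with $\mu<0$ (Lemma \ref{lem:tri}). For $\mu>0$ it cannot be dropped (Section \ref{sec:blow}).

Under Assumption \ref{as:tri}, solutions are obtained by $n$ successive integrations. So they exist and are unique in both time directions. On bounded time intervals they depend continuously on the initial state, the input, a bounded additive perturbation, and $f$ (with respect to locally uniform convergence). We use these facts freely.

\section{Preliminaries: Homogeneous systems}

\subsection{Homogeneous controllers}

\begin{definition}\label{def:contr}
A map $\bar u:\R^n\to\R^m$, continuous on $\R^n\setminus\{\zero\}$, with $\bar u(\zero)=\zero$ and $\bar u(\dn(s)x)=\dn_u(s)\bar u(x)$, is a \emph{homogeneous controller} of \eqref{eq:plant} if there are $\rho>0$ and a positive definite function $V\in C^1(\R^n\setminus\{\zero\})$ such that $V(\dn(s)x)=e^sV(x)$ and
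\begin{equation}\label{eq:V}
\nabla V(x)f(x,\bar u(x))\le-\rho V(x)^{1+\mu},\qquad x\neq\zero .
\end{equation}
\end{definition}

By homogeneity and compactness, it suffices that the left side of \eqref{eq:V} is negative on $\{V=1\}$. For a continuous closed loop, the existence of $V$ is equivalent to asymptotic stability \cite{Rosier}. Inequality \eqref{eq:V} gives finite-time stability for $\mu<0$ and nearly fixed-time stability for $\mu>0$. After a linear change of coordinates, the single-input plants and controllers of \cite{PEP} satisfy Assumptions \ref{as:hom}, \ref{as:tri} and Definition \ref{def:contr}.

If $x(t)$ solves \eqref{eq:plant} with the input $u(t)$, then
\begin{equation}\label{eq:sym}
\dn(s)x(e^{\mu s}t)\ \text{ solves \eqref{eq:plant} with the input }\ \dn_u(s)u(e^{\mu s}t).
\end{equation}

\subsection{Structure of homogeneous plants}

All proofs are collected in the Appendix.

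\begin{lemma}\label{lem:tri}
Let Assumption \ref{as:hom} hold with $\mu<0$, and let $f$ be locally Lipschitz. If the states are ordered so that $r_1\le\dots\le r_n$, then Assumption \ref{as:tri} holds.
\end{lemma}

For $m=1$ we write $x_0=u$ and $r_0=\nu_1$, so that $\dot x_i=f_i(x_0,\dots,x_{i-1})$. We put $\phi_i(\theta)=f_i(0,\dots,0,\theta)$.

\begin{lemma}\label{lem:structure}
Let Assumptions \ref{as:hom}, \ref{as:tri} hold, and let a homogeneous controller exist.
\begin{itemize}
\item[1)] For each $i$, the range of $f$ contains positive multiples of $e_i$ and of $-e_i$.
\item[2)] If $m=1$, then each $\phi_i$ is strictly monotone and $\phi_i(\lambda\theta)=\lambda^{p_i}\phi_i(\theta)$ for $\lambda>0$, where $p_i=(r_i+\mu)/r_{i-1}>0$. For $\nu_1=0$ we have instead $p_1=1$ and $\mu=-r_1$.
\end{itemize}
\end{lemma}

\subsection{Homogeneous stabilization of some two-input plants}

The negative results concern plants of the form
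\begin{equation}\label{eq:template}
y^{(d)}=u_1,\qquad z^{(e)}=u_2+g(y,\dot y,\dots,y^{(d-1)},u_1),\qquad w^{(b)}=y^K+z^2 .
\end{equation}
Here $d,e,b\ge1$, and the state consists of $y,z,w$ and their derivatives of orders less than $d,e,b$. Each differentiation lowers the weight by one.

\begin{lemma}\label{lem:template}
Let $K$ be odd, and let $y,z,w$ have the weights $r_y>d$, $r_z=Kr_y/2>e$ and $r_w=Kr_y+b$. Let $g$ be a weighted homogeneous polynomial of weight $r_z-e$. Then \eqref{eq:template} satisfies Assumptions \ref{as:hom}, \ref{as:tri} with $\mu=-1$ and has a continuous homogeneous controller.
\end{lemma}

\section{Discretization of Homogeneous Control}

Let Assumptions \ref{as:hom}, \ref{as:tri} hold, and let $\bar u,V,\rho$ be as in Definition \ref{def:contr}. Denote by $F(x,u)$ the state reached at time $1$ from $x$ under the constant input $u$.

As in \cite{PEP}, it is enough to treat one period. Given $\tilde u_1$, define
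\begin{equation}\label{eq:scale}
\tilde u_h(x)=\dn_u(s)\tilde u_1(\dn(-s)x),\qquad e^s=h^{-1/\mu}.
\end{equation}

\begin{lemma}[Homogeneity of discretization]\label{lem:scale}
The solutions for the period $h$ are $\dn(s)x(t/h)$, where $x(\cdot)$ is a solution for the period $1$. Suppose that $\tilde u_1$ is locally bounded and equals $\bar u$ on $\{V^\mu\le c\}$ for some $c>0$. Then
\begin{equation}\label{eq:agree}
\tilde u_h(x)=\bar u(x)\quad\text{whenever}\quad hV(x)^\mu\le c,
\end{equation}
and the second condition of Definition \ref{def:cons} holds.
\end{lemma}

\begin{lemma}[Explicit discretization]\label{lem:fast}
For each $\tilde\rho\in(0,\rho)$ there is $\bar c>0$ with the following property. If $x\ne\zero$ and $V(x)^\mu\le\bar c$, then the solution from $x$ with the constant input $\bar u(x)$ is nonzero and satisfies $\dot V\le-\tilde\rho V^{1+\mu}$ on $[0,1]$.
\end{lemma}

The difficulty thus lies near the origin for $\mu<0$ and near infinity for $\mu>0$. There the period is long compared with the time scale of the controller.

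\subsection{Single-input case}

The key observation is that in this region the sampled plant is governed by a second dilation, which leaves time unchanged. Put
\[
a_0=1,\qquad a_i=p_ia_{i-1},\qquad \delta_\varepsilon=\diag\{\varepsilon^{a_1},\dots,\varepsilon^{a_n}\}.
\]
Under $\delta_\varepsilon$ the plant tends to the monotone chain $\dot\xi_i=\phi_i(\xi_{i-1})$. A count of sign changes shows that the $n$-step input-to-state map of this chain is injective. This replaces the invertibility of the controllability matrix.

\begin{lemma}[Dead-beat feedback]\label{lem:slow}
Let $m=1$. There are a continuous positive definite function $W$ with $W(\delta_\varepsilon x)=\varepsilon W(x)$, constants $\bar w,C>0$, and a feedback $\kappa$ on the set
\[
\Omega=\{W\le\bar w\}\ \text{ if }\mu<0,\qquad \Omega=\{W\ge\bar w\}\ \text{ if }\mu>0,
\]
such that
\begin{itemize}
\item[1)] $|\kappa(x)|\le CW(x)$ and $W(F(x,\kappa(x)))\le\frac23W(x)$ on $\Omega$;
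\item[2)] a trajectory of $x^+=F(x,\kappa(x))$ that lies in $\Omega$ at the times $0,\dots,n-1$ is zero at the time $n$.
\end{itemize}
Moreover, every state in $\R^n$ can be steered to $\zero$ in finitely many steps.
\end{lemma}

It remains to join the two regions. We define inner data (index $0$) and outer data (index $1$), each consisting of a function, a level and a feedback. For $\mu<0$ put
\[
(L_0,c_0,\kappa_0)=(W,\bar w,\kappa),\qquad (L_1,c_1,\kappa_1)=(V,\bar c^{\,1/\mu},\bar u).
\]
For $\mu>0$ exchange the two triples. Let $D_0=\{L_0\le c_0\}$.

Each point of the compact set $\{L_1\le c_1\}$ starts a finite trajectory ending at $\zero$. Going backward along it, surround its states by closed balls so that the last ball lies in $D_0$ and each other ball is mapped by its input into the interior of the next one. Finitely many initial balls cover $\{L_1\le c_1\}$. List the balls of these trajectories as $C_1,\dots,C_M$, taking each trajectory in reverse order and omitting its last ball. Let $v_j$ be the input of $C_j$, and let $D_j=D_{j-1}\cup C_j$. Then
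\begin{equation}\label{eq:patch}
F(C_j,v_j)\subset\operatorname{int}D_{j-1},\qquad \{L_1\le c_1\}\subset D_M .
\end{equation}
The discretization is
\begin{equation}\label{eq:law}
\tilde u_1(x)=
\begin{cases}
\kappa_0(x), & x\in D_0,\\
v_j, & x\in D_j\setminus D_{j-1},\quad j=1,\dots,M,\\
\kappa_1(x), & x\notin D_M .
\end{cases}
\end{equation}

\begin{theorem}[One input]\label{thm:single}
Let Assumptions \ref{as:hom}, \ref{as:tri} hold with $m=1$. Let $\bar u$ be any homogeneous controller, and let $\tilde\rho\in(0,\rho)$. Then \eqref{eq:scale}, \eqref{eq:law} is a consistent discretization of $\bar u$. There are $c,N>0$, independent of $h$ and $x^0$, such that \eqref{eq:agree} holds and
\begin{align}
x(t)&=\zero &&\text{for }\ t\ge\frac{V(x^0)^{-\mu}}{|\mu|\tilde\rho}+Nh, &&\text{if }\mu<0,\label{eq:T}\\
V(x(t))&\le\big(\mu\tilde\rho\,(t-Nh)\big)^{-1/\mu} &&\text{for }\ t>Nh, &&\text{if }\mu>0.\label{eq:Tfix}
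\end{align}
\end{theorem}

So the continuous-time estimates survive, up to an arbitrarily small loss in $\rho$ and a fixed number of extra periods.

\subsection{Robustness analysis}

Let $q_p$ be a bounded measurable perturbation, let $q_m$ be a bounded measurement noise, and let $\|q\|_\infty$ be the larger of their supremum norms. Consider
\begin{equation}\label{eq:pert}
\dot x=f\big(x,\tilde u_h(x(kh)+q_m(kh))\big)+q_p(t),\qquad t\in[kh,(k+1)h).
\end{equation}

\begin{theorem}\label{thm:ISS}
Under the conditions of Theorem \ref{thm:single}, let $\nu_1>0$. Then \eqref{eq:pert} is ISS for each $h>0$: there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that $\|x(t)\|\le\beta(\|x^0\|,t)+\gamma(\|q\|_\infty)$.
\end{theorem}

\subsection{Multiple-input case}

With several inputs, exact convergence is still achievable.

\begin{theorem}[Exact convergence]\label{thm:multi}
Let Assumption \ref{as:hom} hold with $m\ge2$ and $\mu<0$, and let $f$ be locally Lipschitz. For any homogeneous controller and any $\tilde\rho\in(0,\rho)$, there are a family $\tilde u_h$ and constants $c,N,C>0$ such that \eqref{eq:agree}, \eqref{eq:T} hold and
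\begin{equation}\label{eq:over}
V(x(t))\le\max\{V(x^0),\,Ch^{1/|\mu|}\}\quad\text{for all } t\ge0 .
\end{equation}
\end{theorem}

Only Lyapunov stability below the scale $h^{1/|\mu|}$ is missing. In general it cannot be recovered. Consider the control-affine plant with eight states
\begin{equation}\label{eq:counter}
\dot y=u_1,\qquad \dot z=y+u_2,\qquad w^{(6)}=y^3+z^2 .
\end{equation}
It has the form \eqref{eq:template} with $r_y=2$, $r_z=3$, $r_w=12$.

\begin{theorem}[Loss of stability with two inputs]\label{thm:no}
The plant \eqref{eq:counter} has a continuous homogeneous finite-time controller. However, there is $c_*>0$ with the following property. Let $h>0$, and let the input be constant on each interval $[kh,(k+1)h)$. Let $w(0)>0$, and let all other states be initially zero. Then either $w(t)\ge w(0)$ for all $t\ge0$, or
\[
\max\{|y(t)|/h^2,\ w(t)/h^{12}\}\ge c_*\quad\text{for some }t>0 .
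\]
Hence no zero-order-hold controller with a constant period, whether static, dynamic or time-varying, makes the origin even locally asymptotically stable.
\end{theorem}

In particular, the order of the overshoot in \eqref{eq:over} is optimal for this plant.

The obstruction is that a held input $u_2$ cannot cancel a varying term. Roughly speaking, a small sampled motion of \eqref{eq:template} of bounded duration can decrease $w$ only if $g$ is almost constant between the samples. On the other hand, $y$ is a spline whose knots lie on the sampling grid. A suitable $g$ therefore imposes an equation on integers.

\begin{theorem}[Arithmetic of the two-input problem]\label{thm:Q}
Fix integers $l,D\ge1$. To each $P\in\R[X_1,\dots,X_l]$ of degree at most $D$ one can assign a polynomial two-input plant $\Sigma_P$ of degree $\mu=-1$ that has a continuous homogeneous controller, and for which the following are equivalent:
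\begin{itemize}
\item[a)] $P$ has a zero in $\Q^l$;
\item[b)] every homogeneous controller of $\Sigma_P$ has a consistent discretization;
\item[c)] for some $h>0$, some feedback \eqref{eq:zoh} makes $\Sigma_P$ finite-time stable in the uniform sense of Section 2.
\end{itemize}
The dimension and the weights of $\Sigma_P$ depend only on $l,D$. Its coefficients are effectively computable integer polynomials in the coefficients of $P$.
\end{theorem}

The plants $\Sigma_P$ are in general not affine in $u_1$. The proof of c)$\Rightarrow$a) uses the local boundedness of the settling time, which Definition \ref{def:cons} requires.

\begin{corollary}\label{cor:Q}
Consider the polynomial two-input plants of degree $-1$ that have a homogeneous controller.
\begin{itemize}
\item[1)] There is a family of such plants, with coefficients polynomial in $\theta\in\R$, for which a consistent discretization exists exactly when $\theta\in\Q$. So even in a fixed dimension, existence cannot be characterized by finitely many polynomial equations and inequalities in the coefficients and in quantified real variables, such as a matrix inequality.
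\item[2)] An algorithm deciding existence for all such plants with integer coefficients would decide whether an integer polynomial has a rational zero.
\end{itemize}
\end{corollary}

The main theorem of the preprint \cite{H10Q} states that no algorithm decides whether a polynomial in $\mathbb Z[X_1,\dots,X_l]$, with $l$ part of the input, has a zero in $\Q^l$. Granting that theorem, the existence of a consistent discretization is undecidable for two inputs. Nothing else in this paper depends on \cite{H10Q}.

\section{Examples}

\subsection{A plant with uncontrollable linearization}

For $\dot x_1=u$, $\dot x_2=x_1^3$ and $h=1$, the inputs $v-x_1$ and $-v$ bring $x$ to zero in two steps exactly when
\[
4x_2+x_1^3+x_1^2v+x_1v^2+2v^3=0 .
\]
The left side is strictly increasing in $v$, so it has one real root $v(x)$. The feedback of Lemma \ref{lem:slow} is $\kappa(x)=v(x)-x_1$. It is the same for all homogeneous controllers of this plant.

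\subsection{A non-triangular plant of positive degree}\label{sec:blow}

The plant $\dot x_1=x_1^3+u$, $\dot x_2=x_2^3+x_1^3$ satisfies Assumption \ref{as:hom} with $r_1=r_2=1$, $\nu_1=3$, $\mu=2$. Put $\eta=x_1+2x_2$. Where $\eta=0$, we have $\dot x_2=-7x_2^3$. By compactness, $\bar u=-\Gamma\eta^3$ is therefore a homogeneous controller for large $\Gamma$, with $V^2=x_2^2+\eta^2$.

Apply a constant input from the state $(0,1)$. If $|u|\le1/4$, then $|x_1|\le1/2$ on $[0,1]$. Hence $\dot x_2\ge\frac78x_2^3$, and $x_2$ blows up by the time $4/7$. If $|u|>1/4$, then $x_1$ blows up by the time $\int_0^\infty(\xi^3+1/4)^{-1}d\xi$. By \eqref{eq:sym}, every constant input leads from $(0,R)$ to a blow-up within a time $O(R^{-2})$. For large $R$ this happens during the first sampling interval. So Theorem \ref{thm:single} fails for $\mu>0$ without Assumption \ref{as:tri}.

\section{Conclusions}

For locally Lipschitz single-input plants of negative degree, every homogeneous controller has a consistent discretization. The same is true for triangular single-input plants of positive degree. For locally Lipschitz plants of negative degree with several inputs, exact convergence survives sampling, but Lyapunov stability need not. Deciding whether a consistent discretization exists is at least as hard as solving polynomial equations over $\Q$, already for two inputs. Whether the discretization of Theorem \ref{thm:single} can always be made continuous is left open.

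\section{Appendix}

\subsection{The proofs of Lemmas \ref{lem:tri} and \ref{lem:structure}}

\textbf{Lemma \ref{lem:tri}.} Let $x,x'$ differ only in the coordinate $j\ge i$. Let $\Lambda$ be a Lipschitz constant of $f$ on a ball centered at zero that contains $(x,u)$ and $(x',u)$. Applying the dilation with $s\le0$ gives
\[
|f_i(x,u)-f_i(x',u)|\le\Lambda e^{(r_j-r_i-\mu)s}|x_j-x_j'| .
\]
Since $r_j-r_i-\mu>0$, the right side tends to zero as $s\to-\infty$.

\medskip\noindent
\textbf{Lemma \ref{lem:structure}.} 1) Let $G=\diag\{r_1,\dots,r_n\}$. Homogeneity gives $\nabla V(x)Gx=V(x)$. By \eqref{eq:V}, no convex combination of $f(x,\bar u(x))$ and $-Gx$ vanishes for $x\ne\zero$. So the map $x\mapsto f(x,\bar u(x))/\|f(x,\bar u(x))\|$ of the unit sphere is homotopic to a homeomorphism. It is therefore onto.

2) Suppose that the claim holds for $\phi_1,\dots,\phi_{i-1}$. The equations $f_1=\dots=f_{i-1}=0$ then force, one after another, $x_0=\dots=x_{i-2}=0$. At such points $f_i=\phi_i(x_{i-1})$. By 1), $\phi_i$ takes both signs.

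If $r_{i-1}>0$, Assumption \ref{as:hom} gives $\phi_i(\lambda\theta)=\lambda^{p_i}\phi_i(\theta)$. Since $\phi_i$ is continuous and $\phi_i(0)=0$, we get $p_i>0$ and $\phi_i(1)\phi_i(-1)<0$. So $\phi_i$ is strictly monotone. If $i=1$ and $\nu_1=0$, then $\phi_1$ is linear and nonzero, and homogeneity gives $r_1+\mu=0$.

\subsection{The proof of Lemma \ref{lem:template}}

The assumptions are checked directly. We recall the step of adding an integrator \cite{CoronPraly}. Let a single-input plant $\dot x=f(x,v)$ of degree $-1$, with input weight $r>1$, have a homogeneous controller $\bar v$ with a function $V$. Approximating on the unit sphere, we may take $\bar v$ smooth outside the origin. For a large odd $a$, the function
\[
\tilde V(x,v)=V(x)^{(a+1)r}+\int_{\bar v(x)}^v\big(\theta^a-\bar v(x)^a\big)\,d\theta
\]
is $C^1$, positive definite and homogeneous. Put $\eta=\partial_v\tilde V=v^a-\bar v(x)^a$. At nonzero points with $\eta=0$, the gradient of the integral vanishes, so $\nabla_x\tilde V\,f<0$. By compactness of $\{\tilde V=1\}$, the feedback
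$u=-\Gamma|\eta|^{(r-1)/(ar)}\sign\eta$
is a homogeneous controller of $\dot x=f(x,v)$, $\dot v=u$ for large $\Gamma$.

The integrator $\dot\zeta=v$, with $\zeta$ of weight $r>1$, has the controller $-|\zeta|^{1-1/r}\sign\zeta$. Adding integrators gives a controller $\bar v_2$ of $z^{(e)}=v$, with a function $V_2$, and a controller of $w^{(b)}=v$. Since $K$ is odd, the $K$-th root of the latter is a controller of $w^{(b)}=y^K$. Adding $d$ more integrators gives a controller $\bar u_1$ of $y^{(d)}=u_1$, $w^{(b)}=y^K$, with a function $V_1$.

Put $\bar u_2=\bar v_2-g(y,\dots,y^{(d-1)},\bar u_1)$. Take $a$ so large that $V_1^a$ and $V_2^a$ are $C^1$. Along the closed loop, the derivative of $V_2^a$ is negative unless the whole $z$-state is zero. In that case the derivative of $V_1^a$ is negative outside the origin. By compactness, $(V_1^a+\Gamma V_2^a)^{1/a}$ satisfies \eqref{eq:V} for large $\Gamma$.

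\subsection{The proofs of Lemmas \ref{lem:scale} and \ref{lem:fast}}

\textbf{Lemma \ref{lem:scale}.} The first claim is \eqref{eq:sym} with $e^{\mu s}=1/h$. Since $V(\dn(-s)x)^\mu=hV(x)^\mu$ and $\bar u$ is homogeneous, \eqref{eq:agree} follows. The supremum of $\|\tilde u_h-\bar u\|$ over $R_1\le\|x\|\le R_2$ is thus zero for small $h$, and it is locally bounded in $h>0$. So it is majorized by a function of class $\mathcal K$.

\medskip\noindent
\textbf{Lemma \ref{lem:fast}.} By \eqref{eq:sym}, it suffices to consider initial points $\xi$ with $V(\xi)=1$ and the time interval $[0,\bar c]$. The function
\[
(\zeta,\xi)\mapsto V(\zeta)^{-1-\mu}\,\nabla V(\zeta)f(\zeta,\bar u(\xi))
\]
is continuous, and it is at most $-\rho$ on the compact set $\{\zeta=\xi,\ V(\xi)=1\}$. Hence it is at most $-\tilde\rho$ on a neighborhood of this set. For small $\bar c$, the solution $\zeta(t)$ from $\xi$ keeps $(\zeta(t),\xi)$ in that neighborhood.

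\subsection{The proof of Lemma \ref{lem:slow}}

Let $\varepsilon_*=0$ if $\mu<0$, and $\varepsilon_*=\infty$ if $\mu>0$. Put $[x]=\max_i|x_i|^{1/a_i}$. A \emph{plan} for a state is a vector $U\in\R^n$ whose entries, applied in turn with period $1$, bring that state to $\zero$ at the time $n$.

\medskip\noindent
\textbf{1) The limit chain.} The substitution $x_i=\varepsilon^{a_i}\xi_i$, $i=0,\dots,n$, gives a plant $\dot\xi_i=f^\varepsilon_i(\xi_0,\dots,\xi_{i-1})$ with $f^\varepsilon_1=\phi_1$. Put $b_j=a_j/r_j$ whenever $r_j>0$. For $i\ge2$ we have $(r_i+\mu)b_{i-1}=a_i$. So Assumption \ref{as:hom} with $e^s=\varepsilon^{b_{i-1}}$ yields
\[
f_i^\varepsilon=f_i\big(\varepsilon^{a_0-r_0b_{i-1}}\xi_0,\ \dots,\ \varepsilon^{a_{i-2}-r_{i-2}b_{i-1}}\xi_{i-2},\ \xi_{i-1}\big).
\]
Since $b_j/b_{j-1}=1+\mu/r_j$, each exponent $a_j-r_jb_{i-1}=r_j(b_j-b_{i-1})$ with $j\le i-2$ has the sign of $-\mu$. This also holds for $j=0$, $r_0=0$, because then the exponent is $1$ and $\mu<0$. Therefore $f_i^\varepsilon\to\phi_i(\xi_{i-1})$ locally uniformly as $\varepsilon\to\varepsilon_*$.

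Let $\Psi^\varepsilon(\xi,U)$ and $\Psi(\xi,U)$ be the states at the time $n$ of the scaled plant and of the chain $\dot\xi_i=\phi_i(\xi_{i-1})$. Then $\Psi^\varepsilon\to\Psi$ locally uniformly, and
\begin{equation}\label{eq:Psi}
\Psi(\delta_\varepsilon\xi,\varepsilon U)=\delta_\varepsilon\Psi(\xi,U).
\end{equation}

\noindent
\textbf{2) The map $\Psi(\xi,\cdot)$ is injective.} Suppose that two different inputs give solutions $\xi(t),\xi'(t)$ of the chain with equal initial and final states. Put $\Delta_i=\xi_i-\xi_i'$, $i=0,\dots,n$. By strict monotonicity of $\phi_i$, we have $\sign\dot\Delta_i=\pm\sign\Delta_{i-1}$ between the samples, with a fixed sign for each $i$. Since $\Delta_0\not\equiv0$, no $\Delta_i$ vanishes identically.

For $i\ge1$ the function $\Delta_i$ is zero at both ends of $[0,n]$. So if it takes nonzero values of alternating signs at $j$ points, then $\dot\Delta_i$, and hence $\Delta_{i-1}$, does so at $j+1$ points. Starting from one point for $\Delta_n$, we obtain $n+1$ points for $\Delta_0$. This is impossible, since $\Delta_0$ consists of $n$ constant pieces.

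\medskip\noindent
\textbf{3) Existence and size of plans.} The map $\Psi(\zero,\cdot)$ is continuous and injective, and it vanishes at $\zero$. So its Brouwer degree at $\zero$ on the cube $|U|<1$ is $\pm1$. Every map sufficiently close to it on the boundary has no zero there and has the same degree. Hence there are $\vartheta>0$ and an interval $E$, equal to $(0,\varepsilon_0]$ if $\mu<0$ and to $[\varepsilon_0,\infty)$ if $\mu>0$, such that this applies to $\Psi^\varepsilon(\xi,\cdot)$ for $\varepsilon\in E$ and to $\Psi(\xi,\cdot)$, whenever $[\xi]\le\vartheta$. In the original variables:
\begin{equation}\label{eq:plans}
\begin{gathered}
\text{if $\varepsilon\in E$ and $[x]\le\vartheta\varepsilon$, then $x$ has a plan with $|U|<\varepsilon$}\\
\text{and no plan with $|U|=\varepsilon$.}
\end{gathered}
\end{equation}
By \eqref{eq:Psi}, the same statement holds for the chain with every $\varepsilon>0$.

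\medskip\noindent
\textbf{4) The function $W$.} By 2) and 3), each state of the chain has exactly one plan. As a function of the state, this plan is locally bounded and has a closed graph, so it is continuous. Let $H(\xi)$ be the state of the chain after the first step of the plan. Then $H$ is continuous and commutes with $\delta_\varepsilon$. By uniqueness, the plan of $H(\xi)$ is the tail of the plan of $\xi$ followed by a zero. Hence $H^n=\zero$. The function
\[
W(\xi)=\sum_{j=0}^{n-1}2^j\,[H^j(\xi)]
\]
is continuous and positive definite. It satisfies $W(\delta_\varepsilon\xi)=\varepsilon W(\xi)$ and $W(H(\xi))\le W(\xi)/2$.

\medskip\noindent
\textbf{5) The feedback.} For $\mu<0$, call a plan of the plant \emph{admissible} if $|U|\le\varepsilon_0$. For $\mu>0$, call every plan admissible. Let $[x]/\vartheta\in E$. By \eqref{eq:plans}, $x$ has an admissible plan. Every such plan satisfies $|U|<[x]/\vartheta$, since otherwise $\varepsilon=|U|$ contradicts \eqref{eq:plans}.

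Choose $\bar w$ so that $[x]/\vartheta\in E$ on $\Omega\setminus\{\zero\}$. For such $x$, select an admissible plan that reaches $\zero$ at the earliest possible sampling instant, and let $\kappa(x)$ be its first entry. Put $\kappa(\zero)=0$. The tail of the selected plan, followed by a zero, is admissible for the next state and reaches $\zero$ one step earlier. This proves claim 2). Also, $|\kappa(x)|\le W(x)/\vartheta$.

Take any sequence $x^j\in\Omega\setminus\{\zero\}$ with $\varepsilon_j=W(x^j)\to\varepsilon_*$, and let $U^j$ be the selected plans. Along a subsequence, $\delta_{\varepsilon_j}^{-1}x^j\to\xi$ with $W(\xi)=1$, and $U^j/\varepsilon_j\to U$. Then $\Psi(\xi,U)=\zero$, so $U$ is the plan of $\xi$ for the chain. Consequently
\begin{equation}\label{eq:half}
W\big(F(x^j,\kappa(x^j))\big)/\varepsilon_j\to W(H(\xi))\le1/2 .
\end{equation}
So claim 1) holds once $\bar w$ is close enough to $\varepsilon_*$.

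\medskip\noindent
\textbf{6) Steering an arbitrary state $x$.} For $\mu>0$, use \eqref{eq:plans} with a large $\varepsilon$. For $\mu<0$, take a large integer $j$ and define $s$ by $e^{-\mu s}=j$. The state $\dn(-s)x$ is small, so it has a plan. By \eqref{eq:sym}, $x$ is steered to $\zero$ by an input sampled with the period $j$. This input is also sampled with the period $1$.

\subsection{The proof of Theorem \ref{thm:single}}

The feedback \eqref{eq:law} is locally bounded. It equals $\bar u$ on $D_0$ if $\mu>0$, and outside the compact set $D_M$ if $\mu<0$. By Lemma \ref{lem:scale}, it suffices to prove stability and the estimates for $h=1$. Define
\begin{equation}\label{eq:L}
\mathcal L(x)=
\begin{cases}
L_0(x), & x\in D_0,\\
c_0+j, & x\in D_j\setminus D_{j-1},\\
c_0+M+L_1(x), & x\notin D_M .
\end{cases}
\end{equation}
This function lies between two $\mathcal K_\infty$ functions of $\|x\|$. By Lemmas \ref{lem:fast}, \ref{lem:slow} and \eqref{eq:patch}, it does not increase from one sample to the next.

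Moreover, $\tilde u_1(x)\to0$ as $x\to\zero$. For $\mu<0$ this follows from Lemma \ref{lem:slow}. For $\mu>0$ it follows from the homogeneity of $\bar u$, since $\nu_1>0$ by Lemma \ref{lem:structure}. So the state between two samples is bounded by a $\mathcal K_\infty$ function of the preceding sample. This proves Lyapunov stability.

Let $\mu<0$. Until the first sample in $D_M$ we have $\frac{d}{dt}V^{-\mu}\le-|\mu|\tilde\rho$. So this sample occurs no later than $V(x^0)^{-\mu}/(|\mu|\tilde\rho)$. After at most $M$ more steps, the state is in the invariant set $D_0=\Omega$. After $n$ further steps it is zero. This gives \eqref{eq:T} with $N=M+n$.

Let $\mu>0$. The complement of $D_M$ lies in $\Omega$, and $\zero\in D_M$. By claim 2) of Lemma \ref{lem:slow}, the state enters $D_M$ within $n$ steps. So it enters $D_0$ within $N=M+n$ steps. From then on, either $x=\zero$ or $\frac{d}{dt}V^{-\mu}\ge\mu\tilde\rho$. This gives \eqref{eq:Tfix}.

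\subsection{The proof of Theorem \ref{thm:ISS}}

The scaling \eqref{eq:scale} multiplies the perturbations by constant matrices, so we take $h=1$. Put $\hat x^k=x(k)+q_m(k)$. For each $R>0$, continuous dependence gives $\omega_R\in\mathcal K_\infty$ such that
\begin{equation}\label{eq:close}
\big\|\hat x^{k+1}-F(\hat x^k,\tilde u_1(\hat x^k))\big\|\le\omega_R(\|q\|_\infty)\quad\text{if }\|\hat x^k\|\le R .
\end{equation}

\noindent
\textbf{1) Small perturbations.} For each compact set $A$ not containing $\zero$, there are $Q_A,\alpha_A>0$ such that
\begin{equation}\label{eq:dec}
\hat x^k\in A,\ \ \|q\|_\infty\le Q_A\quad\Longrightarrow\quad\mathcal L(\hat x^{k+1})\le\mathcal L(\hat x^k)-\alpha_A .
\end{equation}
We check this on the three parts of $A$.
\begin{itemize}
\item On $A\cap D_0$, the unperturbed step decreases the continuous function $L_0$ by a uniform amount. By \eqref{eq:close}, so does a slightly perturbed step.
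\item On $D_j\setminus D_{j-1}$, the compact set $F(C_j,v_j)$ lies in the interior of $D_{j-1}$. So a slightly perturbed step ends in $D_{j-1}$.
\item On $A\setminus D_M$, a slightly perturbed step decreases $L_1$ by a uniform amount. If it ends outside $D_M$, then $\mathcal L$ drops by the same amount. If it ends in $D_M$, then $\mathcal L$ drops by at least $c_1$.
\end{itemize}

\noindent
\textbf{2) Large states.} For each $Q$ there is $R$ such that \eqref{eq:dec} holds with $Q_A=Q$ for all compact $A\subset\{\|x\|\ge R\}$.

Let $\mu<0$. Put $\lambda=V(\hat x^k)$ and apply \eqref{eq:sym} with $s=-\ln\lambda$. The period becomes $\tau=\lambda^\mu$. Since $\nu_1>0$, Lemma \ref{lem:structure} gives $r_i+\mu>0$ for all $i$. As $\lambda\to\infty$, the components of the scaled $q_p$ are at most $Q\lambda^{-r_i-\mu}=o(1)$. Those of the scaled $q_m$ are at most $Q\lambda^{-r_i}=o(\tau)$. The function $V$ is $C^1$ near $\{V=1\}$, so the proof of Lemma \ref{lem:fast} gives $V(\hat x^{k+1})\le\lambda(1-\tilde\rho\tau/2)$ for large $\lambda$.

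Let $\mu>0$. Put $\varepsilon=W(\hat x^k)$ and scale by $\delta_\varepsilon^{-1}$. Both scaled perturbations tend to zero as $\varepsilon\to\infty$, so they do not affect the limit \eqref{eq:half}. Hence $W(\hat x^{k+1})\le\frac34W(\hat x^k)$ for large $\varepsilon$.

\medskip\noindent
\textbf{3) Conclusion.} Apply 1) and 2) to the shells $2^j\le\|x\|\le2^{j+1}$, $j\in\mathbb Z$. We obtain $\chi\in\mathcal K_\infty$ and a continuous positive definite $\alpha$ such that $\mathcal L$ drops by $\alpha(\|\hat x^k\|)$ whenever $\|q\|_\infty\le\chi(\|\hat x^k\|)$. In the opposite case $\|\hat x^k\|<\chi^{-1}(\|q\|_\infty)$. Since $\tilde u_1$ is locally bounded and tends to zero at the origin, \eqref{eq:close} then gives $\mathcal L(\hat x^{k+1})\le\gamma_0(\|q\|_\infty)$ for some $\gamma_0\in\mathcal K_\infty$. Thus
\[
\mathcal L(\hat x^{k+1})\le\max\big\{\mathcal L(\hat x^k)-\alpha(\|\hat x^k\|),\ \gamma_0(\|q\|_\infty)\big\}.
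\]
The usual comparison argument \cite{JiangWang} needs only this inequality and the $\mathcal K_\infty$ bounds on $\mathcal L$. It gives the ISS estimate for $\hat x^k$. On $[k,k+1]$, the norm $\|x(t)\|$ is bounded by a $\mathcal K_\infty$ function of $\|\hat x^k\|+\|q\|_\infty$. The theorem follows.

\subsection{The proof of Theorem \ref{thm:multi}}

By Lemma \ref{lem:tri}, we may assume that the plant is triangular. Let $h=1$. We prove the following claim by induction on $i$.

\emph{For every bounded $B\subset\R^i$, there are $N_i$ and a Lipschitz map that assigns to $(a,b)\in B\times B$ an $N_i$-step input taking $(x_1,\dots,x_i)$ from $a$ to $b$.}

The case $i=0$ is trivial. Suppose that the claim holds for $i-1$. By Lemma \ref{lem:structure}, there are pairs $(x,u)$ with $f_1=\dots=f_{i-1}=0$ and with $f_i$ of either sign. They give equilibria of the first $i-1$ equations. Since $f_i\not\equiv0$ is continuous and vanishes at the origin, $r_i+\mu>0$. Dilating these pairs, we obtain a smooth curve $\mathbf p(\theta)$, $\theta\in[1,3]$, of such equilibria with $f_i=\theta$, and an equilibrium $\mathbf p^-$ with $f_i=-2$.

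Write $a=(a',a_i)$ and $b=(b',b_i)$. Steer the first $i-1$ states from $a'$ to $\mathbf p(\theta)$ and hold them there for $J$ steps. Then steer them to $\mathbf p^-$, hold them for $J$ steps, and steer them to $b'$. The increment of $x_i$ is
\[
J(\theta-2)+\Phi(a',b',\theta).
\]
Here $\Phi$ is the contribution of the three transfers. It is bounded, Lipschitz and independent of $J$. For large $J$, the map $\theta\mapsto2+(b_i-a_i-\Phi)/J$ is a uniform contraction of $[1,3]$. Its fixed point is Lipschitz in $(a,b)$ and gives the required input. The claim is proved.

Hence there are $N,Q$ such that every state with $V\le\bar c^{\,1/\mu}$ can be steered to $\zero$ in at most $N$ steps by inputs of norm at most $Q$. Let $\mathcal D$ be the set of all states with this property. Integrating backward from $\zero$ shows that $V\le C$ along all these trajectories, for some $C$.

On $\mathcal D\setminus\{\zero\}$, let $\tilde u_1$ be the first input of a shortest such sequence. Put $\tilde u_1(\zero)=\zero$, and $\tilde u_1=\bar u$ outside $\mathcal D$. Until the first sample in $\mathcal D$, Lemma \ref{lem:fast} gives $\dot V\le-\tilde\rho V^{1+\mu}$. After it, the samples stay in $\mathcal D$ and reach zero within $N$ steps. Lemma \ref{lem:scale} completes the proof.

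\subsection{The proof of Theorem \ref{thm:no}}

The controller exists by Lemma \ref{lem:template}. By \eqref{eq:sym}, we may take $h=1$. If $y\equiv0$, then $w^{(6)}\ge0$ and so $w(t)\ge w(0)$. Suppose that $y\not\equiv0$. For $T\in\N$ put
\[
A(T)=\int_0^T(T-t)^5\,\dot y^2\,dt .
\]
Then $A(0)=0$ and $A(T)\to\infty$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
120\,\big(w(T)-w(0)\big)=\int_0^T(T-t)^5\,(z^2+y^3)\,dt .
\end{equation}

\noindent
\textbf{1) The quadratic term.} On $[k,k+1]$ the function $z$ is a polynomial of degree at most two, and $\ddot z=\dot y$ is constant. By equivalence of norms on such polynomials, there is an absolute constant $c>0$ with
$\int_0^1(1-\sigma)^5z(k+\sigma)^2d\sigma\ge c\,\dot y^2$.
For $k<T$ and $\sigma\in[0,1]$ we have $(T-k)(1-\sigma)\le T-k-\sigma\le T-k$. Summing over $k$, we get
\[
\int_0^T(T-t)^5z^2\,dt\ge cA(T).
\]

\noindent
\textbf{2) The cubic term.} Since $y(0)=0$, the Cauchy--Schwarz inequality gives
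\[
y(t)^2\le A(T)\int_0^t(T-\sigma)^{-5}d\sigma\le\frac{A(T)}{4(T-t)^4}.
\]
Integration by parts gives
\[
I:=\int_0^T(T-t)^3y^2\,dt=\frac12\int_0^T(T-t)^4y\dot y\,dt\le\frac12\sqrt{I\,A(T)},
\]
so $I\le A(T)/4$. Together these bounds yield $\int_0^T(T-t)^5|y|^3dt\le A(T)^{3/2}/8$. Put $A_*=16c^2$. By \eqref{eq:taylor},
\begin{equation}\label{eq:barrier}
A(T)\le A_*\quad\Longrightarrow\quad w(T)\ge cA(T)/240 .
\end{equation}

\noindent
\textbf{3) Crossing the barrier.} Define $\eta>0$ by $43\eta^2=A_*/2$. If $|y|$ exceeds $\eta$ at some time, we are done. Otherwise $|\dot y|\le2\eta$, since $y$ is linear on unit intervals. For $t\le T-1$ we have $T+1-t\le2(T-t)$. Therefore
\[
A(T+1)\le32A(T)+4\eta^2\!\int_0^2\sigma^5d\sigma\le32A(T)+A_*/2 .
\]
At the first $T$ with $A(T)\ge A_*/64$, we thus have $A(T)\le A_*$. By \eqref{eq:barrier}, $w(T)\ge cA_*/15360$. The theorem holds with $c_*=\min\{\eta,\ cA_*/15360\}$.

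\subsection{The proofs of Theorem \ref{thm:Q} and Corollary \ref{cor:Q}}

\textbf{1) A symmetric form.} In this subsection $s=3l+2$. For $\tau\in\R^s$ define the form
\[
\hat P(\tau)=(\tau_s-\tau_{s-1})^D\,P(X_1,\dots,X_l),\qquad
X_i=\frac{\tau_{3i-2}+\tau_{3i-1}-2\tau_{3i}}{\tau_s-\tau_{s-1}} .
\]
Let $S(\tau)$ be the product of $\hat P$ over all permutations of the arguments. It is a symmetric form of even degree $L=s!\,D$, and it is invariant under a common translation of the arguments.

Every point of $\Q^l$ arises from pairwise distinct rational $\tau_j$. Indeed, choose all $\tau_j$ except the $\tau_{3i-2}$, $i\le l$, generically, and solve for the latter. Clearing denominators, we obtain
\begin{equation}\label{eq:equiv}
P\text{ has a rational zero}\iff S\text{ has a zero with distinct integer coordinates}.
\end{equation}

\noindent
\textbf{2) Reading the knots from the derivatives.} We use the classical Prony determinant. For variables $m_0,\dots,m_{2s-1}$, define polynomials $\pi_j$ by
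\[
\det\begin{bmatrix}
m_0&m_1&\cdots&m_s\\
\vdots&\vdots&&\vdots\\
m_{s-1}&m_s&\cdots&m_{2s-1}\\
1&X&\cdots&X^s
\end{bmatrix}=\sum_{j=0}^s\pi_jX^{s-j}.
\]
Suppose that $m_i=\sum_{j=1}^sc_j\lambda_j^i$ for all $i$. Factoring the matrix through Vandermonde matrices shows that the determinant is $\pi_0\prod_j(X-\lambda_j)$, where
\begin{equation}\label{eq:pi0}
\pi_0=\prod_jc_j\prod_{i<j}(\lambda_i-\lambda_j)^2 .
\end{equation}
Write $S$ as a polynomial $\tilde S$ in the elementary symmetric functions, and put
\[
R(m)=\pi_0^{L+1}\,\tilde S\big(-\pi_1/\pi_0,\ \dots,\ (-1)^s\pi_s/\pi_0\big).
\]
This is a linear combination of products of $L+1$ factors $\pi_j$ whose indices sum to $L$. In particular, $R$ is a polynomial. For the above $m_i$ we have the polynomial identity
\begin{equation}\label{eq:R}
R(m)=\pi_0^{L+1}\,S(\lambda_1,\dots,\lambda_s).
\end{equation}

\noindent
\textbf{3) The plant.} Let $\Sigma_P$ be the plant \eqref{eq:template} with
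\[
d=2s-1,\qquad b=1,\qquad g=y\,R(m),\qquad m_i=i!\,y^{(d-i)}\quad(m_0=u_1),
\]
\[
K=2s(L+1)+3,\qquad e=s^2(L+1)+s-L,\qquad r_y=2s .
\]
The variable $m_i$ has weight $i+1$. So $\pi_j$ has ordinary degree $s$ and weight $s^2+j$. Hence $g$ is a form of ordinary degree $s(L+1)+1=(K-1)/2$, and its weight is $2s+s^2(L+1)+L=Ks-e$. Lemma \ref{lem:template} applies and provides the controller. The claims about the dimension and the coefficients are clear from the construction.

Consider a spline
\begin{equation}\label{eq:spline}
y(t)=\sum_jc_j\frac{(t-\tau_j)_+^d}{d!},\qquad \tau_1<\tau_2<\cdots .
\end{equation}
Between its knots we have
\begin{equation}\label{eq:mom}
m_i(t)=\sum_{\tau_j<t}c_j(t-\tau_j)^i,\qquad i=0,\dots,d .
\end{equation}
Note also that $S(t-\tau_1,\dots,t-\tau_s)=S(\tau_1,\dots,\tau_s)$.

\medskip\noindent
\textbf{4) The implication c)$\Rightarrow$a).} By \eqref{eq:sym}, we may take $h=1$. Start from $w(0)=\epsilon\in(0,1]$, with all other states zero. There is an integer $N$, independent of $\epsilon$, such that the state is zero for $t\ge N$. So $y$ belongs to the finite-dimensional space $\mathcal S$ of splines \eqref{eq:spline} that have knots in $\{0,\dots,N\}$ and vanish for $t\ge N$. Put $\eta=\max|y|$. By Lyapunov stability, $\eta\to0$ as $\epsilon\to0$.

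For $y\in\mathcal S$ define
\[
J(y)=\sum_{k=0}^{N-1}\int_k^{k+1}\Big(\frac{dg}{dt}\Big)^2dt .
\]
This function is continuous and homogeneous of degree $K-1$ on $\mathcal S$. On each sampling interval $u_2$ is constant. So $z$ is a polynomial of bounded degree there, and $z^{(e+1)}=dg/dt$. By equivalence of norms, $\int_0^Nz^2dt\ge cJ(y)$ with $c>0$ independent of $\epsilon$. Hence
\[
0>-\epsilon=\int_0^N(z^2+y^K)\,dt\ge cJ(y)-N\eta^K .
\]
It follows that $\eta>0$ and $J(y/\eta)\le N\eta/c\to0$. By compactness, there is a nonzero $y_*\in\mathcal S$ with $J(y_*)=0$. Along $y_*$, the function $g$ is constant on every sampling interval.

Write $y_*$ as in \eqref{eq:spline} with all $c_j\ne0$. The sums \eqref{eq:mom} vanish for $t>N$. By the Vandermonde determinant, there are at least $d+2>s$ knots. On $(\tau_s,\tau_s+1)$ the sums \eqref{eq:mom} have exactly $s$ terms. By \eqref{eq:pi0} and \eqref{eq:R}, $\pi_0$ is a nonzero constant there, and
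\[
g=y_*\,\pi_0^{L+1}\,S(\tau_1,\dots,\tau_s).
\]
The function $y_*$ is not constant on this interval, since otherwise $m_0=\dots=m_{2s-2}=0$ and so $\pi_0=0$. Therefore $S(\tau_1,\dots,\tau_s)=0$. The knots are distinct integers, so \eqref{eq:equiv} gives a).

\medskip\noindent
\textbf{5) The implication a)$\Rightarrow$b).} By \eqref{eq:equiv}, $S$ has an integer zero $0=\tau_1<\dots<\tau_s$. Add the knots
\[
\tau_{s+1}=\tau_s+1,\qquad \tau_{s+1+j}=\tau_s+2+\tau_j,\quad j=1,\dots,s,
\]
and put $N=\tau_{2s+1}$. Let $B$ be the B-spline of degree $d$ with these $d+2$ knots. It has the form \eqref{eq:spline}, is positive on $(0,N)$ and vanishes elsewhere \cite{deBoor}.

We claim that $R=0$ along $B$. Let $t\in(\tau_j,\tau_{j+1})$. If $j\le s$, the sums \eqref{eq:mom} have $j$ terms. If $j>s$, they equal $-\sum_{k>j}c_k(t-\tau_k)^i$, because $B$ vanishes after $N$. They then have $2s+1-j\le s$ terms. With fewer than $s$ terms, $\pi_0=0$. With exactly $s$ terms, the knots involved are $\tau_1,\dots,\tau_s$ or a translate of them, so $S$ vanishes. In all cases \eqref{eq:R} gives $R=0$.

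Consequently, for every $\theta\in\R$ the sampled input $(\theta B^{(d)},0)$ produces the solution
\[
\psi(t,\theta):\qquad y=\theta B(t),\qquad z=0,\qquad w=-\theta^K\int_t^NB(\sigma)^K d\sigma .
\]
This solution is zero at $t=N$. Since $K$ is odd, the states $\psi(0,\theta)$ fill the $w$-axis.

We now define a static feedback $\kappa$ with $\kappa(\zero)=\zero$. If a nonzero state has the form $\psi(k,\theta)$ with $k\in\{0,\dots,N-1\}$, take the largest such $k$. The $w$-coordinate then determines $\theta$, and $|\theta|\le C|w|^{1/K}$. Apply the input that leads to $\psi(k+1,\theta)$. At all other states, apply linear dead-beat feedbacks of the sampled chains $y^{(d)}=u_1$ and $z^{(e)}=u_2$.

Under the linear feedbacks the $y$-state is zero after $d$ steps. From then on $g=0$, so the $z$-state is zero after $e$ more steps. Hence every trajectory reaches a state $\psi(k,\theta)$ within $d+e$ steps, and it reaches zero within $d+e+N$ steps. The feedback $\kappa$ is locally bounded and tends to zero at the origin. So its closed loop is Lyapunov stable.

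Finally, let $\bar u$ be any homogeneous controller, and take $\bar c$ from Lemma \ref{lem:fast}. Let $\mathcal D$ be the set of all samples of the trajectories under $\kappa$ that start in $\{V\le1/\bar c\}$. It is a bounded neighborhood of $\zero$, and it is invariant under $\kappa$. Put $\tilde u_1=\kappa$ on $\mathcal D$ and $\tilde u_1=\bar u$ elsewhere. Until the first sample in $\mathcal D$ we have $\dot V\le-\tilde\rho$. After it, the trajectory is that of $\kappa$. So the loop is finite-time stable, and Lemma \ref{lem:scale} gives b).

The implication b)$\Rightarrow$c) holds because a homogeneous controller exists. Theorem \ref{thm:Q} is proved.

\medskip\noindent
\textbf{6) The corollary.} For 1), take $P=X_1-\theta$. By the Tarski--Seidenberg theorem, a condition of the stated kind defines a finite union of points and intervals of the $\theta$-axis, and $\Q$ is not such a set. Claim 2) holds because $\Sigma_P$ is computable from $P$.

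\end{document}
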